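# Safety Margins of Linear Dynamical Systems: Uncertain Matrices and Unbounded Initial Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear dynamical system is robustly safe if, for some $\varepsilon>0$, no orbit starting within distance $\varepsilon$ of a set $S$ enters a set $T$. For semialgebraic $S$ and $T$, Karimov showed that this is decidable and that the best $\varepsilon$ can be approximated, provided that $S$ is bounded and the update matrix is known exactly. We extend his theorem to update matrices $\operatorname{diag}(M,A)$, where $M$ is a given real algebraic matrix and $A$ is any constant matrix within distance $\varepsilon$ of a bounded semialgebraic set. Either block may be absent. We need $S$ to be bounded only in the directions in which $M$ rotates by an irrational multiple of $\pi$. In particular, when the whole matrix is perturbed, robust safety is decidable for all semialgebraic $S$ and $T$, with no spectral assumption.

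For diagonalisable $M$ we also allow arbitrary semialgebraic $S$. Here we call a decision procedure for Positivity of simple linear recurrences, which two preprints of December 2026 provide, and we show that such a procedure is necessary. If in addition there is no uncertain block, we compute the best $\varepsilon$ exactly. For exact non-diagonalisable matrices and unbounded $S$, the problem encodes a bad-approximability question already in dimension four.

## 1 Introduction

A discrete-time linear dynamical system (LDS) repeatedly applies a matrix $M$ to a state $s$, producing the orbit $(M^ns)_{n\in\mathbb N}$. The basic verification task is to show that every orbit from an initial set $S$ stays outside an unsafe set $T$. When $S$ is a point and $T$ is a hyperplane or a halfspace, this amounts to the Skolem Problem or the Positivity Problem for linear recurrence sequences (LRS). Positivity is tied to open questions in Diophantine approximation from order six onwards [13]. Its restriction to integer LRS without repeated characteristic roots, which we call *Simple Positivity*, is shown to be decidable in recent preprints of Baccetti [3, Thm. 6.1] and of He and Jian [8, Thm. 1.1].

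The Robust Safety Problem asks whether safety persists when $S$ is replaced by its open neighbourhood $B(S,\varepsilon)$ for some $\varepsilon>0$. Karimov [9, Thm. 1] solved it for every real algebraic $M$, bounded semialgebraic $S$ and semialgebraic $T$. He computed the margin up to which the system is eventually safe, and approximated the margin up to which it is always safe. His theorem has three limitations: the matrix is not perturbed, $S$ is bounded, and the second margin is not determined exactly. This paper addresses all three.

We consider systems with an exact and an uncertain part. An *instance* consists of

- integers $d,e\ge0$ and a matrix $M\in(\mathbb R\cap\overline{\mathbb Q})^{d\times d}$,
- a non-empty bounded semialgebraic set $\mathcal A\subseteq\mathbb R^{e\times e}$, and
- non-empty semialgebraic sets $S,T\subseteq\mathbb R^{d+e}$.

The states reachable at time $n$ under perturbations of size less than $\varepsilon$ form the set
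$$
O_n(\varepsilon)=\{\operatorname{diag}(M,A)^n s : A\in B(\mathcal A,\varepsilon),\ s\in B(S,\varepsilon)\}.
$$
Thus $A$ is chosen once and used at every step. The two margins are
$$
\begin{aligned}
\mu_1&=\sup\{\varepsilon\ge0: O_n(\varepsilon)\cap T=\varnothing\text{ for all }n\},\\
\mu_2&=\sup\{\varepsilon\ge0: O_n(\varepsilon)\cap T=\varnothing\text{ for all but finitely many }n\}.
\end{aligned}
$$

Call an eigenvalue $\lambda\neq0$ of $M$ *oscillating* if $\lambda/|\lambda|$ is not a root of unity. Let $\Pi\colon\mathbb R^{d+e}\to\mathbb R^d$ drop the last $e$ coordinates and then project onto the generalised eigenspaces of the oscillating eigenvalues, along the remaining ones. Our main result is as follows.

**Theorem 1.** *Consider an instance that satisfies at least one of the following conditions.*

- **(H1)** *The set $\Pi(S)$ is bounded.*
- **(H2)** *The matrix $M$ is diagonalisable over $\mathbb C$.*

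*Then:*

- *(a) $\mu_2$ is algebraic or infinite, and can be computed;*
- *(b) given an algebraic $\varepsilon\in(0,\mu_2)$, we can compute $N$ such that $O_n(\varepsilon)\cap T=\varnothing$ for all $n\ge N$;*
- *(c) $\mu_1$ is algebraic, it can be approximated from both sides to any precision, and we can decide whether $\mu_1=0$.*

*If only (H2) holds, the algorithms in (b) and (c) call a decision procedure for Simple Positivity. No other part of the theorem does.*

Karimov's theorem is the case where $e=0$ and $S$ is bounded. At the other extreme, when $d=0$, condition (H1) is vacuous. So robust safety under simultaneous perturbation of the matrix and the initial state is decidable for every bounded semialgebraic set of matrices, for example an interval matrix, and all semialgebraic $S$ and $T$. This case does not depend on [3, 8].

For $e=0$ and $d\le3$ the theorem covers every instance, because a non-diagonalisable real matrix of size at most three has only real eigenvalues. For exact diagonalisable systems of any dimension we can say more.

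**Theorem 2.** *Suppose that $e=0$ and $M$ is diagonalisable. Using a decision procedure for Simple Positivity, we can compute $\mu_1$ exactly.*

Our last result explains the hypotheses. Write $[\![x]\!]$ for the distance from $x$ to $\mathbb Z$. Recall that $\theta$ is *badly approximable* if $\inf_{n\ge1}n[\![n\theta]\!]>0$.

**Theorem 3.** *Consider instances with $e=0$ in which $S$ is a ray and $T$ is a polyhedron.*

- *(a) Simple Positivity reduces to deciding whether $\mu_1>0$ for such instances with $M$ diagonalisable.*
- *(b) Given an algebraic number $\gamma=\exp(2\pi\mathrm i\theta)$ with $\theta\in\mathbb R$, we can construct such an instance with $d=4$ in which $\mu_1>0$ if and only if $\theta$ is badly approximable.*

Hence robust safety of exact diagonalisable systems with arbitrary semialgebraic $S$ and $T$ is Turing-equivalent to Simple Positivity. Removing both (H1) and (H2) from Theorem 1 would give an algorithm for the question in (b). To our knowledge, that question is open already for $\gamma=(3+4\mathrm i)/5$.

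The main new step is the treatment of $A$. Karimov splits a matrix into a scaling and a rotation, and uses the closure of the powers of the rotation. This closure does not depend semialgebraically on the matrix, so $A$ cannot be carried through his proof as a parameter. We instead describe the pairs $(s,A^ns)$ that arise when $n$ is large and $A$ ranges over a small neighbourhood. Up to enlarging the neighbourhood slightly, there are only two constraints: a growth rate in each spectral block, and one linear equation in each block of odd dimension. To realise a pair that satisfies them, we construct the characteristic polynomial of each block of $A$ as a real factor of a polynomial $z^nf(z)-g(z)$.

### Related work

Before [9], perturbations of a single initial point were treated by Akshay et al. [1] for hyperplanes and halfspaces, and by D'Costa et al. [6, App. A] for semialgebraic targets. From [6, 9] we take the separation of scaling from rotation, and the idea of absorbing an error in the rotation into the initial perturbation. Our derivation of Theorem 1(c) from (a) and (b) also follows [9].

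Our analysis of diagonalisable matrices uses the dominant-term method of Ouaknine and Worrell [14] and Almagor et al. [2]. Karimov et al. [10] reduced model checking of diagonalisable LDS to Simple Positivity. Together with [3, 8], this decides safety of an exact diagonalisable system for one given $\varepsilon$. We make the analysis uniform in the parameters, which is what is needed to decide whether some $\varepsilon$ works and to find the margins.

Perturbations of the dynamics were studied by Neumann [11] for the Skolem and Positivity Problems, and by Neumann and Tembo [12] for termination of linear loops. Their algorithms accept arbitrary real inputs and halt on robust instances. Ours takes algebraic inputs, halts on non-robust instances too, and allows non-linear targets. Baier et al. [4] study exact point-to-point reachability for matrices that depend on parameters. Lemma 8 below is a relative of the Beraha–Kahane–Weiss theorem on limits of zeros [5]; we prove the form that we need.

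## 2 Preliminaries

### 2.1 Notation and conventions

Vectors carry the Euclidean norm and matrices the operator norm. The norm of a polynomial is that of its coefficient vector. We put $B(Y,\varepsilon)=\{x:\operatorname{dist}(x,Y)<\varepsilon\}$, and write $\operatorname{Cl}$ and $\operatorname{Int}$ for closure and interior. A point $s\in\mathbb R^{d+e}$ is written $(s',s'')$ with $s'\in\mathbb R^d$ and $s''\in\mathbb R^e$. There is exactly one $0\times0$ matrix, so $O_n(\varepsilon)=M^n\cdot B(S,\varepsilon)$ when $e=0$.

For a tuple $\beta$ and $n\in\mathbb N$, we write $\beta^n$ for the tuple of $n$th powers. For a multi-index $\alpha$, we write $\beta^\alpha$ for the monomial $\prod_i\beta_i^{\alpha_i}$.

### 2.2 Semialgebraic sets

A *formula* is a first-order formula over the ordered field $\mathbb R$ with real algebraic constants. A set is *semialgebraic* if a formula defines it. By the Tarski–Seidenberg theorem, quantifiers can be eliminated effectively. Points with algebraic coordinates are dense in every semialgebraic set, and one can be computed if the set is non-empty. The infimum and supremum of a semialgebraic subset of $\mathbb R$ are computable, and are algebraic when finite.

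### 2.3 Scaling and rotation

We recall the decomposition used in [9]. Let $D$ act on the generalised eigenspace of each eigenvalue $\lambda$ of $M$ as the scalar $\lambda/|\lambda|$, or as $1$ if $\lambda=0$. Put $C=MD^{-1}$. Both matrices are real algebraic, and $M^n=C^nD^n$.

Let $\rho$ be the tuple of moduli of the non-zero eigenvalues of $M$. For $n>d$, the entries of $C^n$ are computable polynomials in $n$ and $\rho^n$. If $M$ is diagonalisable, they are polynomials in $\rho^n$ alone.

Let $q$ be the number of roots of unity in the number field generated by the eigenvalues of $D$. Then $q$ is even, and the eigenvalues of $D^q$ generate a torsion-free multiplicative group. For $0\le r<q$ define
$$
\mathcal D_r=\operatorname{Cl}\{D^n:n\in\mathbb N,\ n\equiv r \pmod q\}=D^r\mathcal D_0 .
$$
The next lemma is the consequence of Kronecker's theorem proved in [9, Sec. 3.2], applied to $D^q$.

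**Lemma 4.** *Each $\mathcal D_r$ is a compact, computable semialgebraic set of invertible matrices. Every non-empty relatively open subset of $\mathcal D_r$ contains $D^n$ for infinitely many $n\equiv r\pmod q$.*

All matrices in $\mathcal D_r$ agree with $D^r$ on the generalised eigenspaces of the non-oscillating eigenvalues. Therefore
$$
G_1^{-1}G_2s'-s'=(G_1^{-1}G_2-I)\,\Pi s\qquad\text{for all }G_1,G_2\in\mathcal D_r\text{ and }s\in\mathbb R^{d+e}. \tag{1}
$$

### 2.4 Linear recurrence sequences

The following known lemma is used only under (H2).

**Lemma 5.** *Let $u_m=\sum_{i=1}^l\kappa_i\gamma_i^m$ be real-valued, where $l\ge1$, all $\kappa_i,\gamma_i$ are non-zero algebraic numbers, $|\gamma_i|=1$, and no $\gamma_i/\gamma_j$ with $i\ne j$ is a root of unity. For every rational $\theta\in(0,1)$ there is $N$ such that $|u_m|\ge\theta^m$ for all $m\ge N$. Such an $N$ can be computed using Simple Positivity.*

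*Proof.* The existence of $N$ is the standard growth bound obtained from Evertse's theorem on sums of $S$-units [7]; see [10, Thm. 2]. By [10], a procedure for Simple Positivity lets us decide whether the orbit of a real algebraic point under a diagonalisable real algebraic matrix stays in a given semialgebraic set. In particular, it decides positivity of simple real algebraic LRS. Apply this to successive shifts of $u_m^2-\theta^{2m}$ until one is non-negative. ∎

The computability of $N$ is also stated directly in [8, Thm. 1.2].

## 3 The chart method

We cover the space of $e\times e$ matrices by *charts*. Each chart $c$ has relations $R_c(n)$ that approximate the graph of $A^n$ for all $A$ in the chart. We first show that these relations eventually contain all true pairs $(s,A^ns)$. We then show that, for a small enough chart, they contain only pairs realised by nearby matrices. Finally, we combine them with the dynamics of $M$.

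### 3.1 Charts

**Definition 6.** A *chart* $c$ consists of a splitting $e=k_1+\dots+k_m$ into positive integers, matrices $P_0\in\mathbb R^{e\times e}$ and $J_i\in\mathbb R^{k_i\times k_i}$, a radius $\eta>0$, and real numbers $0\le a_i<b_i$. Let $\mathcal P$ and $\mathcal J_i$ be the closed balls of radius $\eta$ around $P_0$ and $J_i$. We require that

- all matrices in $\mathcal P$ are invertible, and
- every eigenvalue $z$ of every matrix in $\mathcal J_i$ satisfies $|z|<b_i$, and also $|z|>a_i$ unless $a_i=0$.

The *domain* of $c$ is
$$
K_c=\{P\operatorname{diag}(A_1,\dots,A_m)P^{-1}:P\in\mathcal P,\ A_i\in\mathcal J_i\}.
$$
For $n\ge1$, the relation $R_c(n)$ consists of the pairs $(s,x)\in\mathbb R^e\times\mathbb R^e$ that can be written as $s=P(s_1,\dots,s_m)$ and $x=P(x_1,\dots,x_m)$, with one $P\in\mathcal P$ and $s_i,x_i\in\mathbb R^{k_i}$, so that the following hold for every $i$.

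- **(R1)** $a_i^n\|s_i\|\le\|x_i\|\le b_i^n\|s_i\|$.
- **(R2)** If $k_i$ is odd, there are $A_i\in\mathcal J_i$, a real unit row vector $\ell$ and $\lambda,\nu\in\mathbb R$ such that
$$
\ell A_i=\lambda\ell,\qquad\lambda\nu\ge0,\qquad a_i\le|\nu|\le b_i,\qquad\ell x_i=\nu^n\ell s_i .
$$

There are finitely many splittings, and the charts with a given splitting form a semialgebraic set. We may therefore quantify over charts in formulas. A chart is *algebraic* if all its parameters are.

Once the parity of $n$ is fixed, membership in $R_c(n)$ is expressed by a single formula in $s,x,c$ and the numbers $a_i^n,b_i^n$. To see this, replace $\nu^n$ by a variable $t$ with $a_i^n\le|t|\le b_i^n$, and require $t\ge0$ for even $n$ and $\lambda t\ge0$ for odd $n$.

Condition (R2) records a real obstruction. Every matrix close to the $3\times3$ Jordan block with eigenvalue $1$ has a positive eigenvalue with a left eigenvector close to $(0,0,1)$. No power of such a matrix maps $(0,0,1)^\top$ to its negative, although (R1) allows this.

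**Lemma 7.** *Given an algebraic chart $c$, we can compute $N$ such that $(s,A^ns)\in R_c(n)$ for all $n\ge N$, $A\in K_c$ and $s\in\mathbb R^e$.*

*Proof.* Write $A=P\operatorname{diag}(A_1,\dots,A_m)P^{-1}$ and use this $P$, so that $x_i=A_i^ns_i$. If $k_i$ is odd, then $A_i$ has a real eigenvalue $\lambda$, and (R2) holds with $\nu=\lambda$.

For (R1) it suffices that $\|X^n\|\le1$ for all matrices $X=A_i/b_i$ and, when $a_i>0$, all $X=a_iA_i^{-1}$, where $A_i\in\mathcal J_i$. These matrices form finitely many compact semialgebraic sets, on which the spectral radius stays below some $\theta<1$. Cauchy's formula gives
$$
\|X^n\|\le\theta^{n+1}\max_{|z|=\theta}\|(zI-X)^{-1}\|,
$$
which tends to zero uniformly in $X$. We can thus find by search an $N\ge1$ such that $\|X^n\|\le1$ for all these $X$ and all $N\le n<2N$. Every $n\ge N$ is a sum of integers in $[N,2N)$, so the bound holds for all $n\ge N$. ∎

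### 3.2 Real factors of $z^nf-g$

**Lemma 8.** *Let $\chi$ be a monic real polynomial of degree $k$ whose set of roots is $\{\lambda,\bar\lambda\}$, where $\lambda$ may be real. Let $n_j\to\infty$, and let $f_j\ne0$ and $g_j$ be real polynomials of degree less than $k$ such that*
$$
(\|g_j\|/\|f_j\|)^{1/n_j}\to|\lambda| .
$$
*Put $H_j=z^{n_j}f_j-g_j$. If $k$ is odd, assume that $H_j$ has a real root $\nu_j$ with $\nu_j\to\lambda$. Then, for large $j$, there are monic real divisors $p_j$ of $H_j$ of degree $k$ with $p_j\to\chi$.*

*Proof.* Normalise so that $\|f_j\|=1$. Fix $\delta>0$ and let $V=\{z\in\mathbb C:|z-\lambda|<\delta\}$. We first show that the number of roots of $H_j$ in $V$, counted with multiplicity, tends to infinity. It suffices to prove this along some subsequence of any given subsequence, so we may assume that $f_j\to f\ne0$.

Suppose $\lambda=0$. Choose $\delta'\in(0,\delta)$ such that $f$ has no zero on the circle $|z|=\delta'$. Since $\|g_j\|^{1/n_j}\to0$, we have $|g_j|<|z^{n_j}f_j|$ on this circle for large $j$. By Rouché's theorem, $H_j$ has at least $n_j$ roots in $V$.

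Suppose $\lambda\ne0$. We may also assume that $\hat g_j=g_j/\|g_j\|$ converges to some $g\ne0$. Take any $\zeta\in V$ with $|\zeta|=|\lambda|$ and $f(\zeta)g(\zeta)\ne0$. Take any closed disc $\Delta\subseteq V$ centred at $\zeta$ on which $fg$ has no zero. For large $j$ we can write $\hat g_j/f_j=\exp(h_j)$, with $h_j$ holomorphic near $\Delta$ and bounded on $\Delta$ uniformly in $j$. Choose $n_j$th roots of unity $\omega_j\to\zeta/|\zeta|$. Then
$$
w_j(z)=\omega_j\,\|g_j\|^{1/n_j}\exp(h_j(z)/n_j)
$$
converges to $\zeta$ uniformly on $\Delta$. By Rouché's theorem, the equation $z=w_j(z)$ has a solution in $\Delta$ for large $j$. Raising the equation to the power $n_j$ shows that this solution is a root of $H_j$. There are arbitrarily many pairwise disjoint discs $\Delta$ of this kind, which proves the assertion.

We now select $k$ roots of $H_j$, for large $j$.

- If $\lambda$ is not real, then $k$ is even. Assuming $\delta<|\operatorname{Im}\lambda|$, take $k/2$ roots in $V$ and their conjugates.
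- If $\lambda$ is real and $k$ is even, the multiset of roots in $V$ is closed under conjugation. Apart from at most one element, it splits into conjugate pairs and pairs of real roots. Take $k/2$ such pairs.
- If $k$ is odd, then $\lambda$ is real. Take $\nu_j$ and $(k-1)/2$ such pairs from the remaining roots in $V$.

In each case the selected roots define a monic real divisor of $H_j$, and they can be matched with the roots of $\chi$ up to distance $\delta$. Letting $\delta$ tend to zero slowly with $j$ completes the proof. ∎

### 3.3 Dynamics of uncertain matrices

We first treat a single spectral block.

**Lemma 9.** *Let $J\in\mathbb R^{k\times k}$ have spectrum $\{\lambda,\bar\lambda\}$. Let $n_j\to\infty$ and $s_j,x_j\in\mathbb R^k$ satisfy*
$$
a_j^{n_j}\|s_j\|\le\|x_j\|\le b_j^{n_j}\|s_j\|,
$$
*where $a_j,b_j\ge0$ both tend to $|\lambda|$. If $k$ is odd, assume that there are real unit row vectors $\ell_j$ and real numbers $\nu_j\to\lambda$ with*
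$$
\ell_jJ-\lambda\ell_j\to0\qquad\text{and}\qquad\ell_jx_j=\nu_j^{n_j}\ell_js_j .
$$
*Then for every $\delta>0$ and all large $j$ there is a real matrix $A$ with $\|A-J\|<\delta$ and $A^{n_j}s_j=x_j$.*

*Proof.* Suppose that the conclusion fails for infinitely many $j$, and keep only these indices. Then $s_j\ne0$, since otherwise $x_j=0$ and $A=J$ works. If $k$ is odd, pass to a subsequence along which $\ell_j\to\ell$, so that $\ell J=\lambda\ell$. Let $\chi$ be the characteristic polynomial of $J$.

*Step 1: a cyclic vector.* We construct a real matrix $J'$ with $\|J'-J\|<\delta$ that has characteristic polynomial $\chi$, has a real cyclic vector $v$, and satisfies $\ell J'=\lambda\ell$ if $k$ is odd.

If $\lambda$ is real, choose a basis in which $J-\lambda I$ is strictly upper triangular. For odd $k$ we can take $\ell$ as the last coordinate function, because $J-\lambda I$ maps $\mathbb R^k$ into $\ker\ell$. Make every entry of the first superdiagonal non-zero by a small change.

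If $\lambda$ is not real, take the real Jordan form of $J$, with all diagonal $2\times2$ blocks equal. Replace each zero block on the first block superdiagonal by a small non-zero multiple of the identity.

In both cases all complex eigenspaces of the resulting matrix $J'$ are one-dimensional, so $v$ exists.

*Step 2: polynomial coordinates.* Let $W$ be the space of real polynomials of degree less than $k$. The map $\Phi\colon W\to\mathbb R^k$ given by $\Phi f=f(J')v$ is an isomorphism. For a monic real polynomial $p$ of degree $k$, let $Z_p\colon W\to W$ be multiplication by $z$ modulo $p$. Then $Z_p$ is continuous in $p$, and $J'=\Phi Z_\chi\Phi^{-1}$.

If $k$ is even, put $\Phi_j=\Phi$. If $k$ is odd, write $\operatorname{ev}_t$ for the functional $f\mapsto f(t)$ on $W$. We have $\ell\Phi=(\ell v)\operatorname{ev}_\lambda$, and $\ell v\neq0$ because $\Phi$ is onto. Put
$$
\Phi_j=\Phi+\ell_j^\top\bigl((\ell v)\operatorname{ev}_{\nu_j}-\ell_j\Phi\bigr).
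$$
Then $\ell_j\Phi_j=(\ell v)\operatorname{ev}_{\nu_j}$. For either parity $\Phi_j\to\Phi$, so $\Phi_j$ is invertible for large $j$.

*Step 3: the characteristic polynomial.* Let $f_j=\Phi_j^{-1}s_j$ and $g_j=\Phi_j^{-1}x_j$. Since $\Phi_j$ and $\Phi_j^{-1}$ are bounded, $(\|g_j\|/\|f_j\|)^{1/n_j}\to|\lambda|$. For odd $k$, the equation $\ell_jx_j=\nu_j^{n_j}\ell_js_j$ becomes $g_j(\nu_j)=\nu_j^{n_j}f_j(\nu_j)$.

Lemma 8 therefore gives monic real divisors $p_j\to\chi$ of $z^{n_j}f_j-g_j$. The matrices $A_j=\Phi_jZ_{p_j}\Phi_j^{-1}$ converge to $J'$, and
$$
A_j^{n_j}s_j=\Phi_j(z^{n_j}f_j\bmod p_j)=\Phi_jg_j=x_j .
$$
Since $\|A_j-J\|<\delta$ for large $j$, this is a contradiction. ∎

We can now prove a converse to Lemma 7.

**Proposition 10.** *Let $A\in\mathbb R^{e\times e}$ be algebraic and let $\delta>0$. There are an algebraic chart $c$ with $A\in\operatorname{Int}K_c$ and an integer $N$ with the following property. For all $n\ge N$ and $(s,x)\in R_c(n)$, some real matrix $A'$ with $\|A'-A\|<\delta$ satisfies $(A')^ns=x$.*

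*Proof.* Write $A=P_0JP_0^{-1}$ with $J=\operatorname{diag}(J_1,\dots,J_m)$, where $P_0$ and $J$ are real algebraic and the $J_i$ have pairwise disjoint spectra $\{\lambda_i,\bar\lambda_i\}$. For $j\ge1$ let $c_j$ be a chart with these centres, with
$$
a_i=\max\{0,|\lambda_i|-1/j\},\qquad b_i=|\lambda_i|+1/j,
$$
and with a rational radius at most $1/j$. By continuity of eigenvalues, every small enough radius meets the requirements of Definition 6.

We check that $A\in\operatorname{Int}K_{c_j}$. Consider the map
$$
(X,Y)\mapsto(I+X)(J+Y)(I+X)^{-1},
$$
where $Y$ is block diagonal. Its derivative at the origin is $(X,Y)\mapsto XJ-JX+Y$. For $i\ne l$, the map $X_{il}\mapsto X_{il}J_l-J_iX_{il}$ is bijective, because $J_i$ and $J_l$ have disjoint spectra. The derivative is thus surjective, so the map sends every neighbourhood of the origin onto a neighbourhood of $J$. Conjugating by $P_0$ gives the claim.

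Suppose that no $c_j$ has the required property. Then there are $n_j\ge j$ and pairs $(s^{(j)},x^{(j)})\in R_{c_j}(n_j)$ that no matrix in $B(A,\delta)$ realises at time $n_j$. Let $P_j$ witness membership in $R_{c_j}(n_j)$, so that $P_j\to P_0$.

Fix a block $i$. Condition (R1) gives the first hypothesis of Lemma 9. If $k_i$ is odd, consider the witnesses of (R2) as $j\to\infty$. The matrices tend to $J_i$, so the eigenvalues $\lambda$ tend to $\lambda_i$, and $\ell J_i-\lambda_i\ell\to0$. Moreover $|\nu|\to|\lambda_i|$ and $\lambda\nu\ge0$, so $\nu\to\lambda_i$. Thus Lemma 9 applies to every block.

For any $\delta'>0$ and all large $j$, we obtain matrices $A_i'$ within distance $\delta'$ of $J_i$ such that
$$
A'=P_j\operatorname{diag}(A_1',\dots,A_m')P_j^{-1}
$$
satisfies $(A')^{n_j}s^{(j)}=x^{(j)}$. For small $\delta'$ and large $j$ we have $\|A'-A\|<\delta$, a contradiction. ∎

Proposition 10 realises each pair $(s,x)$ exactly, without moving $s$, and $N$ does not depend on the pair. This is why the uncertain block needs no bound on $S$.

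### 3.4 Dynamics of the exact matrix

We need two ways of eliminating the time variable. The first extends a lemma of [9, Sec. 3.3] by treating the bases of the exponentials as parameters. Throughout, $y$ is a tuple of reals and $\beta$ is a tuple of non-negative reals.

**Lemma 11.** *Let $\varphi$ be a formula. For every $(y,\beta)$, the truth value of $\varphi(y,n,\beta^n)$ is constant for large $n\in\mathbb N$. The set of $(y,\beta)$ for which it is eventually true is semialgebraic and computable. For algebraic $(y,\beta)$, we can compute an index from which it is constant.*

*Proof.* After quantifier elimination, it suffices to treat the sign of one expression
$$
\sum_{i,\alpha}h_{i,\alpha}(y)\,n^i(\beta^\alpha)^n,\qquad n\ge1,
$$
where the $h_{i,\alpha}$ are polynomials. Collect the terms with the same pair $(\beta^\alpha,i)$. Discard those for which $\beta^\alpha$ or the collected coefficient is zero.

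If no term remains, the expression is zero. Otherwise the term with the lexicographically largest pair eventually dominates, and its coefficient gives the sign. The outcome depends only on the order of finitely many monomials $\beta^\alpha$ and zero, and on the signs of finitely many sums of the $h_{i,\alpha}(y)$. These are semialgebraic conditions.

The ratio of any other term to the dominant one is a constant times $n^l\theta^n$, where either $0<\theta<1$, or $\theta=1$ and $l<0$. For algebraic data this gives a computable threshold. ∎

The second lemma keeps the rotation, but does not allow $n$ to occur outside exponents.

**Lemma 12.** *Given a formula $\varphi$ and $0\le r<q$, we can compute a semialgebraic set $E$ with the following property. An algebraic pair $(y,\beta)$ lies in $E$ if and only if $\varphi(y,D^n,\beta^n)$ holds for infinitely many $n\equiv r\pmod q$. For algebraic $(y,\beta)\notin E$, a bound on these $n$ can be computed using Simple Positivity.*

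*Proof.* Assume that $\varphi$ is quantifier-free, and fix $(y,\beta)$. For each polynomial $p$ in $\varphi$ and $n\ge1$, write
$$
p(y,G,\beta^n)=\sum_\sigma\sigma^nQ_\sigma(G).
$$
Here $\sigma$ ranges over the distinct positive values of the monomials $\beta^\alpha$ that occur, and $Q_\sigma$ is a polynomial in the entries of $G$. Discard every $Q_\sigma$ that vanishes identically on $\mathcal D_r$. If none remains, call $p$ *null*. Otherwise let $Q^p$ be the remaining $Q_\sigma$ with the largest $\sigma$.

Let $Y(y,\beta)$ be the set of $G\in\mathcal D_r$ such that

- $Q^p(G)\ne0$ for every non-null $p$, and
- $\varphi$ is true when each non-null $p$ is given the sign of $Q^p(G)$ and each null $p$ the sign zero.

This set is relatively open in $\mathcal D_r$. Its construction involves finitely many first-order case distinctions on $(y,\beta)$. Hence $E=\{(y,\beta):Y(y,\beta)\ne\varnothing\}$ is semialgebraic and computable.

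Now let $(y,\beta)$ be algebraic and $p$ be non-null. Since $D$ is diagonalisable, $u_m=Q^p(D^{qm+r})$ is a linear combination, with algebraic coefficients, of $m$th powers of distinct elements of the group generated by the eigenvalues of $D^q$. This group is torsion-free. The sequence is not identically zero, because the matrices $D^{qm+r}$ are dense in $\mathcal D_r$. So Lemma 5 applies to $u_m$.

For $n=qm+r$, divide $p(y,D^n,\beta^n)$ by its leading exponential $\sigma^n$. The result differs from $u_m$ by at most $L\theta_0^m$, for computable $L$ and $\theta_0\in(0,1)$. By Lemma 5 with a rational $\theta\in(\theta_0,1)$, for large $m$ the number $u_m$ is non-zero and has the sign of $p(y,D^n,\beta^n)$.

Consequently, for all $n\equiv r\pmod q$ beyond a threshold computable using Simple Positivity,
$$
\varphi(y,D^n,\beta^n)\iff D^n\in Y(y,\beta).
$$
Both claims now follow from Lemma 4. ∎

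We say that a chart $c$ *hits at* $(\varepsilon,n)$ if there are $(s',s'')\in B(S,\varepsilon)$ and $x\in\mathbb R^e$ such that
$$
(s'',x)\in R_c(n)\qquad\text{and}\qquad(M^ns',x)\in T .
$$

**Proposition 13.** *Under (H1) or (H2), we can compute a semialgebraic set $\mathcal E$ of pairs $(\varepsilon,c)$ such that the following hold for all algebraic $\varepsilon>0$ and algebraic charts $c$.*

- *(a) If $(\varepsilon,c)\notin\mathcal E$, then $c$ hits at $(\varepsilon,n)$ for only finitely many $n$. A bound on these $n$ can be computed, using Simple Positivity if only (H2) holds.*
- *(b) If $(\varepsilon,c)\in\mathcal E$ and $\varepsilon'>\varepsilon$, then $c$ hits at $(\varepsilon',n)$ for infinitely many $n$.*

*Proof.* Let $\beta$ consist of $\rho$ and the parameters $a_i,b_i$ of $c$. Since $q$ is even, a residue $r$ modulo $q$ fixes the parity of $n$. In the definition of a hit, use the formula for $R_c(n)$ with this parity, and replace $M^n$ by $C^nG$. This gives a formula $\psi_r(\varepsilon,c,G,n,\beta^n)$. For $n>d$ with $n\equiv r\pmod q$, the chart hits at $(\varepsilon,n)$ exactly when $\psi_r$ holds with $G=D^n$.

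*Case I: (H1) holds.* Let $\mathcal E$ be the set of $(\varepsilon,c)$ such that, for some $r$, the statement
$$
\exists G\in\mathcal D_r:\ \psi_r(\varepsilon,c,G,n,\beta^n) \tag{2}
$$
holds for all large $n$. By Lemma 11, $\mathcal E$ is semialgebraic and computable. If an algebraic pair lies outside $\mathcal E$, then for every $r$ the statement (2) is false from a computable index onwards. This proves (a).

For (b), fix $r$ such that (2) is eventually true. By (H1), there is a bound $h$ for $\|\Pi s\|$ on $B(S,\varepsilon)$. By compactness, cover $\mathcal D_r$ by finitely many relatively open balls $U$ such that
$$
h\,\|G_1^{-1}G_2-I\|<\varepsilon'-\varepsilon\qquad\text{for all }G_1,G_2\in U.
$$
One of these balls contains a witness $G$ of (2) for infinitely many $n$. By Lemma 11, with the centre and radius of the ball as further parameters, it contains one for all large $n$. By Lemma 4, it also contains $D^n$ for infinitely many $n\equiv r\pmod q$.

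Take a large such $n$, a witness $G$ in the ball, and the corresponding $(s',s'')$ and $x$. Put $\tilde s'=D^{-n}Gs'$. By (1), $(\tilde s',s'')\in B(S,\varepsilon')$. Since $M^n\tilde s'=C^nGs'$, the chart hits at $(\varepsilon',n)$.

*Case II: only (H2) holds.* Now $\psi_r$ depends on $n$ only through $\beta^n$. Apply Lemma 12 to each $\psi_r$ with $y=(\varepsilon,c)$. Let $\mathcal E$ be the set of $(\varepsilon,c)$ for which $(y,\beta)$ lies in one of the resulting sets. Then (a) holds, and (b) holds even with $\varepsilon'=\varepsilon$. ∎

## 4 Proofs of Theorems 1 and 2

Assume (H1) or (H2); both conditions are decidable. Let $\mathcal E$ be given by Proposition 13, and define
$$
\mathcal F=\bigl\{\varepsilon>0:\ \exists A\in\operatorname{Cl}B(\mathcal A,\varepsilon)\ \ \forall\text{ charts }c\ \ \bigl(A\in\operatorname{Int}K_c\Rightarrow(\varepsilon,c)\in\mathcal E\bigr)\bigr\}.
$$
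This set is semialgebraic and can be computed without Simple Positivity.

**Claim.** *Let $\varepsilon>0$ be algebraic.*

- *(i) If $\varepsilon\notin\mathcal F$, there is $N$ such that $O_n(\varepsilon)\cap T=\varnothing$ for all $n\ge N$. We can compute $N$, using Simple Positivity if only (H2) holds.*
- *(ii) If $\varepsilon\in\mathcal F$, then $\mu_2\le\varepsilon$.*

*Proof.* (i) The compact set $\operatorname{Cl}B(\mathcal A,\varepsilon)$ is covered by the open sets $\operatorname{Int}K_c$ with $(\varepsilon,c)\notin\mathcal E$. Hence, for some $t$, there are charts $c_1,\dots,c_t$ with $(\varepsilon,c_i)\notin\mathcal E$ whose domains cover it. For each fixed $t$, the set of such tuples is semialgebraic. Trying $t=1,2,\dots$, we find such a tuple consisting of algebraic charts.

Let $N$ exceed the bounds that Lemma 7 and Proposition 13(a) give for these charts. Suppose that $\operatorname{diag}(M,A)^ns\in T$ with $n\ge N$, $A\in B(\mathcal A,\varepsilon)$ and $s\in B(S,\varepsilon)$. Choose $i$ with $A\in K_{c_i}$. By Lemma 7, $(s'',A^ns'')\in R_{c_i}(n)$. So $c_i$ hits at $(\varepsilon,n)$, contrary to the choice of $N$.

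(ii) The matrices $A$ that witness $\varepsilon\in\mathcal F$ form a non-empty semialgebraic set, so we may choose an algebraic one. Let $\varepsilon'>\varepsilon$, and take the chart $c$ that Proposition 10 gives for $A$ and $\delta=\varepsilon'-\varepsilon$. Since $A\in\operatorname{Int}K_c$, we have $(\varepsilon,c)\in\mathcal E$.

By Proposition 13(b), for infinitely many $n$ there are $s\in B(S,\varepsilon')$ and $x$ with $(s'',x)\in R_c(n)$ and $(M^ns',x)\in T$. When $n$ is large, Proposition 10 gives $x=(A')^ns''$ for some $A'\in B(A,\delta)\subseteq B(\mathcal A,\varepsilon')$. Thus $O_n(\varepsilon')$ meets $T$ for infinitely many $n$. As $\varepsilon'>\varepsilon$ was arbitrary, $\mu_2\le\varepsilon$. ∎

*Proof of Theorem 1.* By the Claim, $\mathcal F$ contains every algebraic number above $\mu_2$ and none below it. Algebraic points are dense in $\mathcal F$, so $\mu_2=\inf\mathcal F$, where $\inf\varnothing=\infty$. This proves (a). An algebraic $\varepsilon\in(0,\mu_2)$ lies outside $\mathcal F$, so (b) follows from part (i) of the Claim.

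For (c), put
$$
\varepsilon_n=\sup\{\varepsilon\ge0:O_n(\varepsilon)\cap T=\varnothing\}.
$$
Each $\varepsilon_n$ is computable, and is algebraic or infinite. Since $O_n(\varepsilon)$ grows with $\varepsilon$, we have $\mu_1=\inf_n\varepsilon_n$. Also $\mu_1\le\mu_2$, and $\mu_1\le\varepsilon_0=\operatorname{dist}(S,T)<\infty$.

If $\mu_2=0$, then $\mu_1=0$. Otherwise take a rational $\varepsilon\in(0,\mu_2)$, compute $N\geq1$ by (b), and let $\xi=\min_{n<N}\varepsilon_n$. Since $\varepsilon_n\ge\varepsilon$ for $n\ge N$,
$$
\xi\le\varepsilon\ \Rightarrow\ \mu_1=\xi,\qquad\qquad\xi>\varepsilon\ \Rightarrow\ \varepsilon\le\mu_1\le\mu_2. \tag{3}
$$
In particular $\mu_1=0$ if and only if $\xi=0$, which we can decide.

Now let $\varepsilon$ increase to $\mu_2$ through rational values. If $\mu_1<\mu_2$, the first alternative in (3) occurs once $\varepsilon>\mu_1$, and gives $\mu_1$ exactly as an algebraic number. If $\mu_1=\mu_2$, then $\mu_1$ is algebraic by (a), and the intervals $[\varepsilon,\mu_2]$ shrink to it. In either case (3) yields arbitrarily accurate two-sided bounds. ∎

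*Proof of Theorem 2.* By the preceding proof, it suffices to decide whether $\mu_1<\mu_2$. This is false if $\mu_2=0$ and true if $\mu_2=\infty$, so let $\mu_2$ be positive and algebraic. Since $B(S,\mu_2)=\bigcup_{\varepsilon<\mu_2}B(S,\varepsilon)$, we have $\mu_1<\mu_2$ if and only if $M^n\cdot B(S,\mu_2)$ meets $T$ for some $n$.

For $n>d$, this condition is a formula in $D^n$ and $\rho^n$. Applying Lemma 12 to each residue class, we either find that it holds infinitely often or obtain a bound on $n$. In the latter case we test the finitely many remaining indices. ∎

## 5 Lower bounds for unbounded initial sets

Far out along a ray, a perturbation of size $\varepsilon$ barely changes the direction of the initial point. A target that is reachable at time $n$ only from far along the ray therefore detects fine properties of a single orbit. Both parts of Theorem 3 use this observation.

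*Proof of Theorem 3(a).* Let $(u_n)$ be a simple integer LRS. Write $u_n$ as the first coordinate of $W^nv$, where $W$ is a diagonalisable integer matrix and $v$ is an integer vector. Choose an integer $K\ge\max\{1,\|W\|\}$, and put
$$
M=\operatorname{diag}(W,K,1),\qquad S=\{(tv,1,t):t\ge1\},\qquad T=\{(x,y,z):z\ge y,\ x_1\le-z\}.
$$

If some $u_n$ is negative, then $u_n\le-1$. The point of $S$ with $t=K^n$ then reaches $T$ at time $n$, so $\mu_1=0$.

If all $u_n$ are non-negative, every $(x,y,z)\in O_n(1/2)$ satisfies $x_1>-K^n/2$ and $y>K^n/2$. Then $z\ge y$ implies $x_1>-z$, so the point is not in $T$. Hence $\mu_1\ge1/2$. ∎

*Proof of Theorem 3(b).* Identify $\mathbb R^4$ with $\mathbb C\times\mathbb R^2$, and put
$$
\begin{gathered}
M(z,u,v)=(\gamma z,\,u+v,\,v),\qquad S=\{(t,0,1):t\in\mathbb R,\ t\ge1\},\\
T=\{(z,u,v):\operatorname{Im}z=0,\ \operatorname{Re}z\ge u\ge1/2\}.
\end{gathered}
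$$
Let $0<\varepsilon\le1/4$.

Suppose that $n\ge1$ and $n[\![n\theta]\!]<\varepsilon/(2\pi)$. Then $|n\gamma^{-n}-n|<\varepsilon$, so $(n\gamma^{-n},0,1)\in B(S,\varepsilon)$. After $n$ steps this point is at $(n,n,1)\in T$.

Conversely, suppose that $(z,u,v)\in B(S,\varepsilon)$ reaches $T$ at time $n$. We have
$$
\operatorname{Re}z>0,\qquad|\operatorname{Im}z|<\varepsilon,\qquad|u|<1/4,\qquad v>3/4.
$$
Thus $n\ge1$, and $w=\gamma^nz$ is real with $w\ge u+nv\ge n/2$. Since $z=w\gamma^{-n}$ has positive real part, $[\![n\theta]\!]<1/4$. Therefore
$$
\varepsilon>|\operatorname{Im}z|=w\sin(2\pi[\![n\theta]\!])\ge\frac n2\cdot4[\![n\theta]\!]=2n[\![n\theta]\!].
$$

The two implications show that $\mu_1>0$ if and only if $\inf_{n\ge1}n[\![n\theta]\!]>0$. ∎
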